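# Optimal Macro Planning at Bounded Token Width, and a Dichotomy for Pre-Condition Scopes under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Jonsson (2009) proved that macros yield optimal plans in polynomial time for inverted tree reducible problems with a fully specified goal, provided that each action tests the variable it changes and all ancestors of that variable. We extend this theorem using a parameter of the family of pre-condition scopes that we call *token width*. Throughout, each action is assumed to have a pre-condition on every variable it changes. For every fixed token width, we compute a cost-optimal plan, represented by macros, in polynomial time. The causal graph may be cyclic, actions may be non-unary and irreversible, and the goal may be partial. Jonsson's class has width one. Conversely, under the Exponential Time Hypothesis (ETH) and with unrestricted domain sizes, plan existence is not polynomial for any class of scope families of unbounded width. Under the same assumptions, we determine exactly which classes of acyclic graphs can replace the inverted trees in Jonsson's theorem.

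## 1. Introduction

Much of what is known about tractable planning comes from restricting the way variables interact. Restrictions that permit optimal planning are especially useful, since the optimal cost of a relaxed problem is an admissible heuristic. They are also scarce, particularly when plans can be exponentially long and domains can be large.

Jonsson (2009) found one such restriction. A problem is in his class **IR** if its causal graph is acyclic and has an inverted tree as its transitive reduction. His algorithm MacroPlanner solves these problems optimally. His Theorem 3.5 shows that it runs in polynomial time if the goal is fully specified and each action has a pre-condition on the variable it changes and on all ancestors of that variable. Tower of Hanoi is the standard example. Later results on optimal planning for polytrees and other acyclic graphs bound both the domain size and a depth parameter (Bäckström, Jonsson, & Ordyniak, 2018a, 2018b), so they do not contain this theorem.

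The causal graph alone does not explain the theorem either. Under a standard assumption, a class of causal graphs is tractable only if its connected components have bounded size (Chen & Giménez, 2010). What matters is the *scope* of each action, the set of variables in its pre-condition. In Jonsson's theorem, any two scopes are nested or disjoint.

This paper determines which families of scopes make planning tractable. We assume that each action has a pre-condition on every variable it changes, and we do not bound domain sizes. The answer is given by the *token width* of the family, which is defined by a simple sliding puzzle. We prove three results.

1. If a problem of size $N$ has token width $k$, and $m$ is its number of variables plus its number of distinct scopes, then a cost-optimal macro plan can be computed, or unsolvability reported, in time $m^{O(k^3)}N^{3k+O(1)}$ (Theorem 3.7). Jonsson's Theorem 3.5 falls within the case $k=1$. His other tractable subclass of **IR** reduces to that case.

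2. Under ETH there is a constant $\alpha>0$ such that, for *every* fixed family of scopes of width $k\geq 1/\alpha$, plan existence cannot be decided in time $O(N^{\alpha k})$ (Theorem 4.1). The exponent of $N$ is thus optimal up to a constant factor.

3. Under ETH, a class of scope families is tractable if and only if its token width is bounded. The same holds if we keep Jonsson's unary actions with pre-conditions on all ancestors, and replace inverted trees by an arbitrary class of acyclic graphs (Theorem 4.2).

The main difficulty is that bounded width does not supply a hierarchy of variables on which to recurse. We instead decompose the plan. A flow argument shows that every connected action sequence can be cut at a state determined by at most $k$ of its own actions.

Section 2 fixes notation. Section 3 defines token width and presents the algorithm, examples, and analysis. Section 4 gives the lower bounds. Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the appendices.

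## 2. Notation

We largely follow the notation of Jonsson (2009). Each variable $v\in V$ has an explicitly listed finite domain $D(v)$. A partial state $p$ assigns values to a set $V_p\subseteq V$, and a state assigns values to all of $V$. We write $p\mid W$ for the restriction of $p$ to $V_p\cap W$. The composition $p\oplus q$ agrees with $q$ on $V_q$ and with $p$ on $V_p-V_q$.

A planning problem $P=\langle V,init,goal,A\rangle$ has an initial state, a partial goal state, and a non-empty set of actions. An action $a$ has a pre-condition $pre(a)$, a non-empty post-condition $post(a)$, and a non-negative integer cost written in binary. It is applicable in any state $s$ that agrees with $pre(a)$, and produces $s\oplus post(a)$. It is *unary* if $|V_{post(a)}|=1$. We write $N$ for the encoding size of $P$.

**Standing assumption.** Every action satisfies $V_{post(a)}\subseteq V_{pre(a)}$.

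Both tractable subclasses of **IR** satisfy this assumption. It can be enforced by making one copy of an action for each assignment to the untested variables, at polynomial cost if each action changes a bounded number of them.

The *scope* of $a$ is $V_{pre(a)}$, and its *result* is $res(a)=pre(a)\oplus post(a)$. Variables outside all scopes never change, so we assume there are none. A sequence of actions with scopes inside $U$ *leads* from a state $p$ on $U$ to a state $q$ on $U$ if its actions can be applied in turn from $p$ and produce $q$. Exchanging adjacent actions with disjoint scopes preserves this property.

A *macro* is a sequence of actions and previously defined macros. It stands for the action sequence obtained by expanding it, and has the cost of that sequence. A *macro plan* is a list of macro definitions whose last member expands to a plan.

A *scope family* $H$ is a finite non-empty family of non-empty sets of variables. The family of scopes of $P$ is $H(P)$. A non-empty subfamily is *connected* if its intersection graph is connected, and a *region* is the union of a connected subfamily. A family is *laminar* if any two members are nested or disjoint.

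For a directed acyclic graph $G$ on $V$, let $V_v$ consist of $v$ and its ancestors, and let $H_G=\{V_v: v\in V\}$. A problem is *ancestor-complete on $G$* if its actions are unary and each action that changes $v$ has scope $V_v$.

## 3. The Class TOK$_k$

Fix a scope family $H$. A *placement* is a set $T$ of its variables, each thought of as carrying a token. If a scope contains exactly one token, that token may *slide* through the scope to any variable in it. Every slide can be undone by another slide.

**Definition 3.1.** *A scope $e$ is available from $T$ if zero or more slides lead from $T$ to a placement with at most one token in $e$. A placement $T$ is linked through $F\subseteq H$ if $F$ is connected, each member of $F$ is available from $T$, and $T\subseteq\bigcup F$. The token width $\tau(H)$ is the largest size of a linked placement. The class $\mathbf{TOK}_k$ consists of the problems $P$ with $\tau(H(P))\leq k$.*

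A token represents a piece of information about as large as the name of an action. An explicitly listed action can handle only a bounded number of such pieces at once, whatever the size of its scope. Token width counts the pieces that can be handled separately and still influence each other.

**Lemma 3.2.** *Let $T$ be linked through $F$.*

*(a) Every subset of $T$ is linked through $F$.*

*(b) Each token of $T$ can be made the only token of some scope by a sequence of slides.*

*(c) Let $F'\supseteq F$ be the maximal connected family of scopes available from $T$. Every placement reachable from $T$ is linked through $F'$.*

*Moreover, $\tau(H)\geq1$, deleting scopes cannot increase $\tau$, and adding singleton scopes does not change it.*

*Proof.* For (a), delete the other tokens and their slides from any sequence of slides. The remaining slides are still legal.

For (b), the token lies in some $f\in F$. Perform slides that leave at most one token in $f$. Either our token slides at some point, or it is still in $f$ at the end.

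For (c), all reachable placements have the same available scopes. A slide from a placement inside $\bigcup F'$ uses an available scope that meets $\bigcup F'$. That scope belongs to $F'$, so the tokens stay inside $\bigcup F'$.

A single token is always linked, and a placement linked in a subfamily is linked in $H$. A slide through a singleton moves nothing. Finally, in a connected family covering at least two variables, each singleton lies in a larger member and can be dropped. □

By (a), we can compute $\tau(H)$ by testing the sizes $2,3,\ldots$ until no linked placement is found. For size $j$, we search the graph of slides on at most $|V|^j$ placements. The total time is $(|V|+|H|)^{\tau(H)+O(1)}$.

### 3.1 Plan Generation for TOK$_k$

Our algorithm, CheckpointPlanner, computes cheapest macros between selected states of each region. Like MacroPlanner, it uses the macros of smaller subproblems as steps in larger ones.

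#### 3.1.1 Defining Subproblems

We first *complete the goal*. For each $v\notin V_{goal}$, add a value $\top$, set $goal(v)=\top$, and add an action $\langle(v=d);(v=\top)\rangle$ of cost zero for each old value $d$. A plan for the old problem extends to one for the new problem at the same cost. Conversely, no action with $v$ in its scope can follow the action that sets $v$ to $\top$, so deleting the new actions from a plan gives a plan for the old problem. There are still at most $N$ actions.

Let $H$ consist of $H(P)$ and all singletons. By Lemma 3.2, $k=\tau(H)$ is the width of the original problem. For $W\subseteq V$, let $Parts(W)$ consist of the unions of the connected components of $\{e\in H:e\subseteq W\}$. These are regions that partition $W$, and $W$ is a region exactly when $Parts(W)=\{W\}$. Lemma 3.8 below shows that every region is a union of at most $k$ scopes, so we can list all regions by testing these unions.

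**Definition 3.3.** *A mask is a union of at most $2k$ regions, possibly none. A fragment is a partial state of the form $pre(a)$ or $res(a)\mid(V-M)$, where $a$ is an action and $M$ is a mask. A checkpoint is either $goal$ or a state*
$$init\oplus f_1\oplus\cdots\oplus f_j,$$
*where $0\leq j\leq k$ and each $f_i$ is a fragment.*

Let $\mathcal C$ be the set of checkpoints, and let $\mathcal C_U=\{s\mid U:s\in\mathcal C\}$. There is one subproblem for each region $U$ and each pair $p,q\in\mathcal C_U$. It asks for a cheapest sequence of actions with scopes inside $U$ that leads from $p$ to $q$. Its solution, if any, is stored as a macro $\mu_U(p,q)$.

---

**Algorithm 1** CheckpointPlanner($P$)

1. Complete the goal, and compute $H$ and $k$.
2. List the regions and the checkpoints.
3. **For all** regions $U$, in order of increasing size, call Solve($U$).
4. **If** $\mu_U(init\mid U,\,goal\mid U)$ is undefined for some $U\in Parts(V)$, **return** "fail".
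5. **Return** the concatenation of these macros, with the actions added in step 1 deleted from all macro definitions.

---

#### 3.1.2 Solving the Subproblems

The subroutine Solve builds a directed graph on $\mathcal C_U$. Each edge is labelled either by one action or by a sequence of macros for disjoint smaller regions. The cost of an edge is the cost of its label.

---

**Algorithm 2** Solve($U$)

1. Let $\Gamma_U$ have node set $\mathcal C_U$ and no edges.
2. **For all** actions $a$ with scope $U$, add an edge from $pre(a)$ to $res(a)$ labelled $a$.
3. **For all** regions $W\subsetneq U$ and all $p,q\in\mathcal C_U$: **if** $\mu_X(p\mid X,\,q\mid X)$ is defined for every $X\in\{W\}\cup Parts(U-W)$, add an edge from $p$ to $q$ labelled by the sequence of these macros.
4. **For all** $p,q$ such that $\Gamma_U$ has a path from $p$ to $q$, let $\mu_U(p,q)$ be the concatenation of the labels on a cheapest simple path. For $p=q$, take the empty path.

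---

### 3.2 Examples

We begin with a simple way to bound the width.

**Proposition 3.4.** *If every connected $F\subseteq H$ has a member containing all but at most $j$ variables of $\bigcup F$, then $\tau(H)\leq j+1$. Moreover, $\tau(H)=1$ if and only if $H$ is laminar.*

*Proof.* Given a linked placement, take $F'$ from Lemma 3.2(c) and a member $e\in F'$ that misses at most $j$ variables of $\bigcup F'$. Some reachable placement has at most one token in $e$. It lies inside $\bigcup F'$, so it has at most $j+1$ tokens.

A laminar family satisfies the hypothesis with $j=0$. If two scopes $e,f$ intersect and are not nested, a token in $e-f$ and a token in $f-e$ form a linked placement. □

If the transitive reduction of $G$ is an inverted tree, then $H_G$ is laminar. The problems in Theorem 3.5 of Jonsson (2009) therefore belong to $\mathbf{TOK}_1$.

His Theorem 3.6 treats a second subclass, defined by a condition on values. It too reduces to width one, as we prove in Appendix D. Here $Pa(v)$ is the set of parents of $v$ in the transitive reduction.

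**Proposition 3.5.** *Let $P\in\mathbf{IR}$, and suppose that each action on $v$ has scope $\{v\}\cup Pa(v)$. Suppose also that all actions setting $v$ to a given value $d$ have the same pre-condition on $Pa(v)$, which agrees with $init$ if $d=init(v)$. Then the pre-conditions can be strengthened in polynomial time to give a problem in $\mathbf{TOK}_1$ with the same solvability and optimal cost.*

**Two arms.** Let $G$ consist of two paths $r\to x_1\to\cdots\to x_n$ and $r\to y_1\to\cdots\to y_j$, with $j<n$. Then $\tau(H_G)=j+1$. The upper bound follows from Proposition 3.4. For the lower bound, place tokens on $x_1,\ldots,x_{j+1}$, and for $i=1,\ldots,j$ slide the token on $x_i$ to $r$ and then to $y_{j+1-i}$. This shows that $V_{x_{j+1}}$ is available, so the original placement is linked. A single variable of outdegree two can thus make the width large.

**Trees of blocks.** Other graphs have many variables of outdegree two and small width. Define *$j$-block graphs* recursively, for $j\geq 1$. Take zero or more disjoint $j$-block graphs $G_1,\ldots,G_r$ and a non-empty set $Q$ of at most $j$ new variables. Add acyclic edges within $Q$, and edges from the $G_i$ to $Q$, such that each $q\in Q$ has either all or none of the variables of each $G_i$ as ancestors. Inverted trees are $1$-block graphs.

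**Proposition 3.6.** *If $G$ is a $j$-block graph, then $\tau(H_G)\leq j$.*

*Proof.* Call the scopes $V_q$ with $q\in Q$ *outer*. Let $T$ be linked through $F$, with $|T|\geq2$. If $F$ has no outer scope, then $F$ and $T$ lie in one $G_i$. An outer scope containing one token contains them all, so no slide uses an outer scope. Hence $T$ is linked in $H_{G_i}$, and induction applies.

Otherwise, connectivity implies that the outer scopes of $F$ cover $T$. We claim that every non-empty $T'\subseteq T$ meets some outer scope in exactly one variable. Suppose not. Slides through other scopes preserve the number of tokens in each outer scope, so no outer scope can ever be used starting from $T'$. An outer scope of $F$ that meets $T'$ is then unavailable from $T'$, contrary to Lemma 3.2(a).

Now repeatedly remove a token that is alone in an outer scope. No scope is used twice, so $|T|\leq j$. □

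For instance, take three paths of $n$ variables. Let $a$ depend on the first two paths, and let $b$ depend on the last two. This graph has width two. Each path may carry a Tower of Hanoi or an irreversible process. Jonsson (2009) suggests reaching his tractable class by duplicating actions over the values of missing variables. Here, making the scopes laminar would add at least $n+1$ variables to $V_a$ or $V_b$, and so require exponentially many copies.

**Rotating lists.** The last example has no evident hierarchy. Let $X_0,X_1,X_2$ be disjoint lists of $n$ variables, with indices modulo 3. A scope of *kind $i$* consists of a non-empty prefix of $X_i$ and all of $X_{i+1}$. The family is connected, and each scope misses at least $n$ variables. Its width is nevertheless at most three.

Suppose that four tokens are linked. Some $X_i$ contains at least two of them, and we consider the last two in that list. By Lemma 3.2(b), we can slide until one of these two is first alone in a scope. Until then neither moves, and no other token can pass the earlier one. The scope must be of kind $i$. At that moment the other two tokens must therefore both be in $X_{i+2}$.

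By Lemma 3.2(c), the same argument now applies to the pair in $X_{i+2}$. While this pair stays fixed, the first pair can be brought into $X_{i+1}$. But $X_{i+1}$ is empty, scopes of kind $i+1$ are blocked by the fixed pair, and a slide of kind $i$ leaves at most one token in $X_{i+1}$. This is a contradiction.

### 3.3 Theoretical Properties

**Theorem 3.7.** *Let $P$ satisfy the standing assumption, let $k=\tau(H(P))$, and let $m=|V|+|H(P)|$. CheckpointPlanner returns a macro plan of minimum cost if $P$ is solvable, and "fail" otherwise. Its running time is*
$$m^{O(k^3)}\,N^{3k+O(1)}.$$
*In particular, cost-optimal planning is polynomial on $\mathbf{TOK}_k$ for every fixed $k$.*

The proof rests on two lemmas, established in Appendices A and B.

**Lemma 3.8.** *Every connected $F\subseteq H$ has a subfamily of at most $\tau(H)$ scopes with the same union.*

**Lemma 3.9.** *Let $\pi$ be a sequence of at least two actions whose scopes form a connected family with union $U$. If $\pi$ leads from $p$ to $q$, then it can be reordered as $\pi_1\pi_2$, with both parts non-empty, such that $\pi_1$ leads from $p$ to some $r\in\mathcal C_U$ and $\pi_2$ leads from $r$ to $q$.*

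The set $\mathcal C_U$ does not depend on $p$, $q$, or $\pi$. Applying Lemma 3.9 repeatedly therefore creates no further subproblems, however long the plan is.

*Proof of Theorem 3.7.* By Lemma 3.8, the algorithm lists all regions. Induction on $|U|$ shows that each macro $\mu_U(p,q)$ uses only scopes inside $U$ and leads from $p$ to $q$, since the macros on an edge from step 3 of Solve act on regions that partition $U$.

Conversely, let $p,q\in\mathcal C_U$, and let $\pi$ lead from $p$ to $q$ using scopes inside $U$. We show that $\Gamma_U$ has a path from $p$ to $q$ that costs no more than $\pi$. The induction is first on $|U|$ and then on the length of $\pi$. The empty sequence is immediate. Otherwise, let $W$ be the union of one connected component of the scopes of $\pi$.

Suppose that $W\neq U$. Each action of $\pi$ has its scope inside exactly one $X\in\{W\}\cup Parts(U-W)$. The subsequence for $X$ leads from $p\mid X$ to $q\mid X$, and both belong to $\mathcal C_X$. By induction, $\mu_X(p\mid X,q\mid X)$ is defined and costs no more than this subsequence. Step 3 supplies the required edge.

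Suppose that $W=U$, so that the scopes of $\pi$ are connected. If $\pi$ has one action, step 2 supplies the edge. Otherwise, apply Lemma 3.9 and the induction hypothesis to both parts, and concatenate the paths.

Every subproblem is thus solved optimally. Any plan splits into subsequences for the members of $Parts(V)$, so the answer of CheckpointPlanner is correct and optimal.

There are at most $m^k$ regions and at most $(m^k+1)^{2k}$ masks. Hence there are $m^{O(k^2)}N$ fragments, and $|\mathcal C|\leq m^{O(k^3)}N^k$. A call to Solve builds at most $N+m^k|\mathcal C|^2$ edges. It finds and records all cheapest paths in $|\mathcal C|^3N^{O(1)}$ time. Costs have $N^{O(1)}$ bits, since an optimal cost is at most the number of states times the largest action cost. Summing over the regions gives the bound. □

## 4. Unbounded Token Width

We now show that a large linked placement always makes planning hard. We use the following consequence of ETH (Impagliazzo, Paturi, & Zane, 2001): there is a $\delta>0$ such that 3-colourability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\delta\nu})$. Domain sizes are unrestricted throughout this section.

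**Theorem 4.1.** *Assume ETH. There is a constant $\alpha>0$ such that, for every scope family $H$ with $\tau(H)\geq1/\alpha$, plan existence for problems with $H(P)=H$ cannot be decided in time $O(N^{\alpha\tau(H)})$. If $H=H_G$, this holds even for problems that are ancestor-complete on $G$ and have a fully specified goal.*

**Theorem 4.2.** *Assume ETH. For any class $\mathcal H$ of scope families, the following statements about the problems with $H(P)\in\mathcal H$ are equivalent.*

1. *Cost-optimal macro plans can be computed, and unsolvability detected, in polynomial time.*
2. *Plan existence can be decided in polynomial time.*
3. *The token width of the members of $\mathcal H$ is bounded.*

*The same equivalence holds for the ancestor-complete problems on any class $\mathcal G$ of acyclic graphs, with $\mathcal H=\{H_G:G\in\mathcal G\}$. For recursively enumerable classes, the assumption $\mathrm{FPT}\neq\mathrm{W}[1]$ suffices in place of ETH.*

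Both theorems follow from one reduction. A *$(k,n)$-constraint problem* gives a relation $R_{ij}\subseteq\{1,\ldots,n\}^2$ for each $1\leq i<j\leq k$. It asks for values $u_1,\ldots,u_k$ such that $(u_i,u_j)\in R_{ij}$ for all $i<j$.

**Lemma 4.3.** *There are a constant $c\geq2$ and a computable function $g$ with the following property. If $2\leq k\leq\tau(H)$, every $(k,n)$-constraint problem can be transformed in time $g(H)n^c$ into a planning problem $P$ that is solvable exactly when the constraint problem is. The problem $P$ has a fully specified goal and $H(P)=H$. If $H=H_G$, it can be made ancestor-complete on $G$.*

Appendix C gives the proof. Each token carries one value $u_i$, and a connected sequence of actions compares two of the values.

*Proof of Theorem 4.1.* Choose $0<\alpha\leq1/2$ with $c\alpha\log_2 3<\delta$. Fix $H$ with $k=\tau(H)\geq1/\alpha$, and suppose that the stated running time is achievable.

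Given a graph with $\nu$ vertices, divide its vertices into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $u_i$ range over the 3-colourings of group $i$. Let $R_{ij}$ contain the pairs that properly colour the subgraph induced by groups $i$ and $j$. This is a $(k,n)$-constraint problem with $n=3^{\lceil\nu/k\rceil}$. Since $\alpha k\geq1$, Lemma 4.3 lets us decide 3-colourability in time $3^{c\alpha\nu}\nu^{O(1)}$. This contradicts the choice of $\delta$. □

*Proof of Theorem 4.2.* Statement 1 implies statement 2. Statement 3 implies statement 1 by Theorem 3.7. For ancestor-complete problems we also use $H(P)\subseteq H_G$ and Lemma 3.2. If the width is unbounded, Theorem 4.1 rules out every fixed exponent, so statement 2 implies statement 3.

For the last assertion, recall that finding a clique of size $k$ is W[1]-hard with parameter $k$ (Downey & Fellows, 1995). It is the constraint problem in which each $R_{ij}$ is the edge relation of the input graph. If the width is unbounded, enumerate the class until a member of width at least $k$ appears, and apply Lemma 4.3. The enumeration depends only on $k$, so statement 2 would imply $\mathrm{FPT}=\mathrm{W}[1]$. □

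## 5. Related Work

We discuss complexity results, macro algorithms, and the decomposition techniques on which our proofs draw.

### 5.1 Complexity Results

The closest classification is that of Chen and Giménez (2010) for classes of causal graphs, which Bäckström and Jonsson (2013) refined. The maximal regions of $H(P)$ are the weakly connected components of the causal graph, so bounded components imply bounded token width. If scopes have bounded size, Lemma 3.8 gives the converse. The additional tractable classes in Theorem 4.2 thus come from large pre-conditions, which a causal graph cannot enforce.

Acyclicity alone leaves plan existence PSPACE-complete (Jonsson, Jonsson, & Lööw, 2013). Aghighi, Jonsson, and Ståhlberg (2015) and Bäckström et al. (2018a, 2018b) obtained polynomial cost-optimal planning for acyclic graphs by combining bounded domains with further restrictions on the graph. Their classes are incomparable with ours. Forks with bounded domains, for example, are tractable although their token width is unbounded.

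The form of Theorem 4.2 follows Grohe's (2007) classification of constraint problems by their structure. Marx (2010) proved ETH lower bounds on the exponent in that setting. The grouping step in Theorem 4.1 is a standard technique (see Chen, Huang, Kanj, & Xia, 2006).

### 5.2 Macro-Based Planning

The idea of storing shortest paths between pre-conditions as hierarchical macros is due to Jonsson (2009). His extensions to the classes **AR** and **AOR** allow variables of larger outdegree, but require these to be reversible and give up optimality. Reversibility is not a property of scopes, and we do not subsume those results.

Chen and Giménez (2008) compute macros by a closure operation on a polynomial set of states. Their states form a Hamming ball, and their tractability theorem concerns plan generation without optimality. Our checkpoints are assembled from action conditions and can be far apart in Hamming distance.

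### 5.3 Decomposition Methods

Factored planning obtains tractability by bounding the treewidth of the causal graph and the number of changes to each variable (Brafman & Domshlak, 2006). Neither is bounded in $\mathbf{TOK}_1$. Laminar scopes are closely related to prefix rewriting and ground tree rewriting (Büchi, 1964; Dauchet & Tison, 1990), and the width-one case of our algorithm resembles the saturation procedures for those systems.

The order on action occurrences in Appendix A is the usual order of a Mazurkiewicz trace (Diekert & Rozenberg, 1995). Madhusudan and Parlato (2011) explained decidability for several storage models by decomposing the graphs of their runs. Token sliding is familiar from reconfiguration of independent sets (Hearn & Demaine, 2005), although our sliding rule differs. Lemma A.3 is similar in spirit to the equivalence between token jumping and token addition and removal proved by Kamiński, Medvedev, and Milanič (2012).

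## 6. Conclusion

For actions that test every variable they change, bounded token width permits cost-optimal planning with macros in polynomial time. Under ETH and with unrestricted domains, no other restriction on the scopes alone does so, and the best exponent for each fixed scope family is proportional to its width.

Three questions remain open. We do not know whether the factor $m^{O(k^3)}$ can be reduced to $m^{O(k)}$. Our lower bounds use large domains, and the classification for bounded domains must be different. Finally, apart from the ancestor-complete case, we have not classified restrictions that also specify which variables of a scope an action may change.

## Appendix A. Proof of Lemma 3.8

We prove a stronger statement about sequences of scopes, which is also the main ingredient of Lemma 3.9.

A *word* is a non-empty sequence $e_1\ldots e_L$ of scopes of $H$. It is *connected* if its scopes form a connected family. The *line* of a variable $x$ is the set of positions $t$ with $x\in e_t$. Let $\prec$ be the transitive closure of the relation "$s<t$ and $e_s\cap e_t\neq\emptyset$". Every linear extension of $\prec$ can be obtained by repeatedly exchanging adjacent disjoint scopes.

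**Definition A.1.** *A cut is a set $\Delta$ of positions that is closed downward under $\prec$. The left neighbour of a variable is the last position of its line in $\Delta$, and its right neighbour is the first position of its line outside $\Delta$, when these exist. A set $Z$ of positions guards $\Delta$ if every variable occurring in the word has a neighbour in $Z$.*

**Theorem A.2.** *Every connected word has a cut guarded by at most $\tau(H)$ positions.*

A flow argument will produce tokens that can appear and disappear as well as slide. We first show how to turn such behaviour into slides.

A *marking* of a word is a sequence of placements $T_0,\ldots,T_L$ such that, for each position $t$,
$$T_{t-1}-e_t=T_t-e_t,\qquad |T_{t-1}\cap e_t|\leq1,\qquad |T_t\cap e_t|\leq1.$$
Position $t$ is a *birth* if $|T_t|>|T_{t-1}|$ and a *death* if $|T_t|<|T_{t-1}|$. Any other position performs a slide or changes nothing. A marking is *balanced* if births and deaths can be paired bijectively so that $b\prec d$ for each pair of a birth $b$ and a death $d$.

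When adjacent disjoint scopes are exchanged, each can keep its own sets $T_{t-1}\cap e_t$ and $T_t\cap e_t$. This gives a marking with the same first placement, births, and deaths.

**Lemma A.3.** *If a word has a balanced marking, each of its scopes is available from $T_0$.*

*Proof.* We use induction on the number of births. If there are none, there are no deaths either. Each $T_{t-1}$ is then reachable from $T_0$ by slides, and has at most one token in $e_t$.

Otherwise, choose a pairing and one of its pairs $(b,d)$ with $d-b$ as small as possible. There is no birth $b'$ with $b\prec b'\prec d$: if its partner were $d'$, we could use the pairs $(b',d)$ and $(b,d')$ instead. Symmetrically, there is no death $d'$ with $b\prec d'\prec d$.

Reorder the word by listing first the positions $t$ with $b\not\preceq t$, then those with $b\preceq t\preceq d$, and then the rest. This is a linear extension of $\prec$. After renumbering, the following hold:

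- No position strictly between $b$ and $d$ is a birth or a death.
- For each $b\leq t<d$, the scope $e_t$ meets some $e_s$ with $t<s\leq d$.

We replace $e_b\ldots e_d$ by a marked word from $T_{b-1}$ to $T_d$ that has no births or deaths and contains $e_b\ldots e_d$ as a subsequence. We process the positions in order. After position $t<d$, we maintain a variable $h$ and a region $K$ with this invariant:

> The current placement is $T_t-\{h\}$, we have $K\cap T_t=\{h\}$, and $K$ meets some $e_s$ with $t<s\leq d$.

For position $b$, append $e_b$ without creating a token. Let $h$ be the variable on which the token would have appeared, and let $K=e_b$. The invariant holds.

For $b<t\leq d$, the current placement is $T_{t-1}-\{h\}$. There are three cases.

*Case 1: $e_t$ is disjoint from $K$.* The invariant implies $t<d$. Append $e_t$ and perform its original change. Keep $h$ and $K$.

*Case 2: $e_t$ meets $K$ and is disjoint from $T_{t-1}$.* Position $t$ is not a death, so $t<d$ and $T_t=T_{t-1}$. Append $e_t$ with no change, and replace $K$ by $K\cup e_t$.

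*Case 3: $e_t$ meets $K$ and $e_t\cap T_{t-1}=\{y\}$.* If $y\neq h$, the token on $y$ is the only token of the current placement in the region $K\cup e_t$. We append slides that take it to $h$ through a connected family with that union. Whether or not $y=h$, the placement is now $T_{t-1}-\{y\}$, which has no token in $e_t$. Append $e_t$ with no change. If $t=d$, the placement is $T_d$. Otherwise, let $h$ be the single variable in $T_t\cap e_t$, and let $K=e_t$.

Each case preserves the invariant when $t<d$, and position $d$ falls under Case 3. This completes the replacement.

The new word contains the reordered old word as a subsequence, so all relations $\prec$ between old positions persist. The remaining births and deaths are therefore still paired. The first placement is unchanged and there is one birth fewer, so the induction hypothesis applies. □

*Proof of Theorem A.2.* We build a flow network with source $0^+$ and sink $(L+1)^-$. Each position $t$ contributes three nodes $t^-,t,t^+$. There are three kinds of arcs.

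- For each position $t$, there are arcs $t^-\to t$ and $t\to t^+$ of capacity one.
- For each variable $x$ of the word, extend its line by $0$ and $L+1$. For consecutive members $s<t$ of the extended line, there is an *$x$-arc* $s^+\to t^-$ of infinite capacity.
- For each pair $s\prec t$, there is a *return arc* $t\to s$ of infinite capacity.

Every source-to-sink path uses a unit arc. By the integral max-flow min-cut theorem (Ford & Fulkerson, 1962), there are an integral flow of some value $\kappa$ and a set $X$ of nodes, containing the source but not the sink, whose outgoing arcs have total capacity $\kappa$.

Let $\Delta$ be the set of positions whose middle node lies in $X$. No return arc leaves $X$, so $\Delta$ is a cut. Let $Z$ be the set of positions that have a unit arc leaving $X$. Then $|Z|\leq\kappa$.

If a variable has left neighbour $s$ and right neighbour $t$, the path $s\to s^+\to t^-\to t$ leaves $X$. It must do so on a unit arc, so $s\in Z$ or $t\in Z$. If there is no left neighbour, use the path $0^+\to t^-\to t$. If there is no right neighbour, use $s\to s^+\to(L+1)^-$. Thus $Z$ guards $\Delta$.

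It remains to prove $\kappa\leq\tau(H)$. Each $x$-arc carries at most one unit, since it either enters a node whose only outgoing arc has capacity one or leaves a node whose only incoming arc does. For $0\leq t\leq L$, let $T_t$ be the set of variables $x$ whose unique $x$-arc $i^+\to j^-$ with $i\leq t<j$ carries flow.

The sets $T_{t-1}$ and $T_t$ agree outside $e_t$. The numbers $|T_{t-1}\cap e_t|$ and $|T_t\cap e_t|$ are the flows on the two unit arcs of position $t$. We therefore have a marking, and $|T_0|=\kappa$.

By conservation at the middle nodes, the net outflow on return arcs is $1$ at a death, $-1$ at a birth, and $0$ elsewhere. Return arcs form an acyclic graph. Their flow thus decomposes into paths that pair each death $d$ with a distinct birth $b\prec d$, covering all births. The marking is balanced.

By Lemma A.3, all scopes of the word are available from $T_0$. They are connected and cover $T_0$, so $T_0$ is linked. Hence $\kappa\leq\tau(H)$. □

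To prove Lemma 3.8, apply Theorem A.2 to a word listing the members of $F$. The scopes of the guards cover $\bigcup F$. □

## Appendix B. Proof of Lemma 3.9

Write $\pi=a_1\ldots a_L$, and let $e_t$ be the scope of $a_t$. By Theorem A.2, some cut is guarded by a set $Z$ with $|Z|\leq k$.

Call a cut *proper* if it is neither empty nor the set of all positions. The set $Z$ guards a proper cut. Indeed, if it guards the empty cut, then $1\in Z$, and it also guards $\{1\}$. If it guards the full cut, then $L\in Z$, and it also guards $\{1,\ldots,L-1\}$. Let $\Delta$ be a smallest proper cut guarded by $Z$.

Let $\pi_1$ list the actions in $\Delta$ and let $\pi_2$ list the others, both in their original order. This is a linear extension of $\prec$, so $\pi_1\pi_2$ leads from $p$ to $q$. Let $r$ be the state on $U$ after $\pi_1$. If $x$ has left neighbour $s$, then $r(x)=res(a_s)(x)$. If it has right neighbour $t$, then $r(x)=pre(a_t)(x)$.

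The guards thus supply every value of $r$. The masks record which guard to consult. For $z\in Z\cap\Delta$, define
$$S_z=\{t\in\Delta:z\prec t\},\qquad M_z=\bigcup_{t\in S_z}e_t.$$
A variable has left neighbour $z$ exactly when it belongs to $e_z-M_z$.

**Lemma B.1.** *Each $M_z$ is a mask.*

*Proof.* Partition $S_z$ into components according to the connectivity of its scopes. For a component $C$, let $K_C$ be the union of its scopes. The sets $K_C$ are disjoint regions with union $M_z$.

Each $K_C$ meets $e_z$. To see this, take an increasing chain of positions from $z$ to a member of $C$ in which consecutive scopes intersect. All positions after $z$ in the chain lie in $S_z$, and hence in $C$.

At most $k$ components have $K_C\not\subseteq e_z$. Their scopes together with $e_z$ form a connected family. Any subfamily with the same union needs a scope from each of these components, so Lemma 3.8 gives the bound.

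We claim that every component with $K_C\subseteq e_z$ contains a guard. Suppose that $C$ does not. If $s\in C$, $t\in\Delta$, $s<t$, and $e_s$ meets $e_t$, then $t\in C$. It follows that $\Delta-C$ is a cut. It is proper because it contains $z$. Variables outside $K_C$ keep their neighbours. If $x\in K_C$, then $x\in e_z$, and every later position of its line in $\Delta$ belongs to $C$. The new left neighbour of $x$ is therefore $z$. Hence $Z$ guards $\Delta-C$, contrary to the choice of $\Delta$.

There are at most $k$ guards, and so at most $2k$ components in all. □

Start with $init$, and compose it with the fragments $pre(a_z)$ for $z\in Z-\Delta$, in decreasing order of $z$. Then compose with the fragments $res(a_z)\mid(V-M_z)$ for $z\in Z\cap\Delta$, in any order. The result is a checkpoint $s^*$.

Let $x\in U$. If its left neighbour is a guard, that guard supplies the only fragment of the second group that is defined on $x$. Otherwise, no fragment of the second group is defined on $x$, and the right neighbour of $x$ is a guard. This guard supplies the last fragment of the first group that is defined on $x$. In both cases $s^*(x)=r(x)$. Hence $r=s^*\mid U\in\mathcal C_U$. □

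## Appendix C. Proof of Lemma 4.3

We construct a word, express the constraint problem as a labelling of its positions, and encode labellings as plans. Two positions are *adjacent* if they are consecutive on the line of some variable. The positions of a connected word form a connected graph under this relation.

**The word.** By Lemma 3.2(a), there is a placement $T$ of size $k$ that is linked through some family $F$. Number its tokens $1,\ldots,k$. For each $f\in F$, choose slides from $T$ that leave at most one token in $f$. Write down the scopes of these slides, then $f$ as a step that moves nothing, and then the scopes of the slides that undo the first ones. Let $\sigma$ be the concatenation of these sequences over all $f\in F$.

At each step the scope contains at most one token, and we say that the position *holds* this token. Every token is held by some position: it starts in some $f\in F$, and it either slides or is still there when $f$ is written. Two successive positions holding the same token are adjacent, through the variable on which it rests between them. The first such position contains its starting variable, which lies in $\bigcup F$. Every position holds a token or has its scope in $F$, so $\sigma$ is connected.

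All tokens return to their starting variables, so $\sigma$ can be repeated. Let $\omega=e_1\ldots e_L$ consist of one copy of $\sigma$ for each pair $i<j$. The positions of each copy are connected under adjacency. So are the positions of $\omega$ that hold any given token.

**The labels.** Introduce symbols $y_1,\ldots,y_k$ and $w_{ij}$ for $i<j$. For a position $t$ in copy $(i,j)$, let $B_t$ contain $w_{ij}$, and also $y_\ell$ if $t$ holds token $\ell$. A *label* for $t$ assigns a pair $(u,u')\in R_{ij}$ to $w_{ij}$. If $y_\ell\in B_t$, it also assigns $y_\ell$ a value in $\{1,\ldots,n\}$, which must be $u$ if $\ell=i$ and $u'$ if $\ell=j$. Each position has at most $n^3$ labels.

A choice of one label per position is *consistent* if adjacent positions agree on their common symbols. A solution of the constraint problem gives a consistent choice. Conversely, the positions containing any one symbol are connected, so a consistent choice gives each symbol a single value. Tokens $i$ and $j$ are both held in copy $(i,j)$, so the values of $y_i$ and $y_j$ satisfy $R_{ij}$.

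**The planning problem.** Extend the line of each variable of $H$ by $0$ and $L+1$, and set $B_0=B_{L+1}=\emptyset$. A value of a variable is a pair consisting of a position, called its *stamp*, and an assignment to some symbols. Initially, each variable has the empty assignment, and its stamp is the successor of $0$ on its line. The goal requires stamp $L+1$ and the empty assignment for every variable.

For each position $t$ and each label $\lambda$ for $t$, create an action $a_{t,\lambda}$ with scope $e_t$. If $x\in e_t$ has predecessor $s$ and successor $s'$ around $t$ on its line, set
$$pre(a_{t,\lambda})(x)=(t,\ \lambda\mid B_s),\qquad post(a_{t,\lambda})(x)=(s',\ \lambda\mid B_{s'}).$$

A consistent choice $\lambda_1,\ldots,\lambda_L$ gives the plan $a_{1,\lambda_1}\ldots a_{L,\lambda_L}$. Conversely, in any plan the stamp of each variable runs through its line in order. Exactly one action $a_{t,\lambda_t}$ therefore occurs for each $t$. If $s<t$ are consecutive on the line of $x$, the value written to $x$ by $a_{s,\lambda_s}$ is the value required by $a_{t,\lambda_t}$. The labels are thus consistent.

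**Ancestor-complete problems.** Suppose that $H=H_G$. Each $e_t$ equals $V_v$ for a unique $v$. Replace $a=a_{t,\lambda}$ by the following unary actions, which use a new value $[t,\lambda]$ of $v$.

- An *opening* action has pre-condition $pre(a)$ and sets $v$ to $[t,\lambda]$.
- For each ancestor $x$ of $v$, an *inner* action has pre-condition $pre(a)\mid V_x$ and sets $x$ to $post(a)(x)$.
- A *closing* action has pre-condition $post(a)\oplus(v=[t,\lambda])$ and sets $v$ to $post(a)(v)$.

The resulting problem is ancestor-complete on $G$. To simulate $a$, apply the opening action, then the inner actions with descendants before ancestors, and then the closing action. A consistent choice thus still gives a plan.

Conversely, consider any plan. Each variable $x$ advances from one stamp to the next on its line, either directly or through one of the new values. It therefore takes exactly one value $val(x,t)$ with each stamp $t>0$ on its extended line.

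If $e_t=V_v$, then $v$ can leave stamp $t$ only by an opening action for $t$. So the plan contains both the opening and the closing action for some label $\lambda_t$. For each $x\in e_t$, with $s'$ the successor of $t$ on its line, these two actions show that
$$val(x,t)=pre(a_{t,\lambda_t})(x),\qquad val(x,s')=post(a_{t,\lambda_t})(x).$$
Adjacent positions again agree on their common symbols.

Finally, to obtain $H(P)=H$, add for each unused scope an action whose pre-condition uses a fresh, unreachable value. In the ancestor-complete case, let the added action with scope $V_v$ change only $v$.

The word $\omega$ can be computed from $H$ and $k$ by exhaustive search. For each position we create at most $(|V|+1)n^3$ actions. The construction therefore takes time $g(H)n^c$ for a computable $g$ and an absolute constant $c$. □

## Appendix D. Proof of Proposition 3.5

Let $b_{v,d}$ be the common pre-condition on $Pa(v)$ of the actions that set $v$ to $d$. If there are no such actions, let it be $init\mid Pa(v)$. Define a state on $V_v$ recursively by
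$$can(v,d)=(v=d)\oplus\bigoplus_{w\in Pa(v)}can(w,\,b_{v,d}(w)).$$
The sets $V_w$ for $w\in Pa(v)$ are disjoint, because the transitive reduction is an inverted tree. Induction gives $can(v,init(v))=init\mid V_v$.

Give each action that changes $v$ from $d'$ to $d$ the stronger pre-condition $can(v,d)\oplus(v=d')$. This takes polynomial time. The new scopes are sets $V_v$, so they are laminar. Every plan for the new problem is a plan for the old one.

For the converse, we prove the following by induction along the tree. Any sequence $\rho$ of old actions on $V_v$ that is applicable from $init$ can be reordered to satisfy the stronger pre-conditions, keeping the order of the actions on each variable.

For each parent $w$, reorder the subsequence on $V_w$ by induction, and call the result $\rho_w$. At the start of $\rho_w$, and immediately after each of its actions on $w$, the state on $V_w$ is $can(w,d)$, where $d$ is the current value of $w$.

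Now merge these sequences with the actions on $v$. Before an action $a$ on $v$, advance each $\rho_w$ to just after the last action on $w$ that preceded $a$ in $\rho$. If there was no such action, leave $\rho_w$ at its start. Each parent then has the value required by $a$, so the stronger pre-condition holds. After the actions on $v$, execute the remainder of each $\rho_w$.

Applied to the root of the tree, this turns any old plan into a new plan with the same final state and cost. □
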